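# The initial value needed by refined MAVE in functional single-index models with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refined minimum average variance estimator for the model $\mathbb E\{Y(t)\mid Z(t)\}=\mu(t,\beta_0^TZ(t))$ is computed by an iteration whose theory assumes a start within $O(n^{-1/2})$ of $\beta_0$. We study how far this assumption can be weakened when $Z(t)$ is Gaussian at each time and the variance of each linear combination of the covariates changes over time by a factor of at most $\kappa$. For $3<\kappa<7+4\sqrt3$ and every smooth link, the large-sample limit of the iteration converges to $\beta_0$ from every start that explains more than the fraction $\kappa^2/(\kappa^2+27)$ of the variance explained by $\beta_0$. This fraction cannot be lowered, even for the identity link. It remains exact for larger $\kappa$ if the step is shortened by an explicit factor. For $\kappa<3$, almost every start works. With a fixed number of visits, Gaussian errors, light trimming and a bandwidth of order $n^{-1/6}$, these conclusions carry over to the sample iteration, which is $\sqrt n$-consistent and asymptotically normal from the good starts.

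## 1. Introduction

For a longitudinal response $Y(t)$ and covariates $Z(t)\in\mathbb R^p$, $p\ge2$, Jiang and Wang (2011) proposed the functional single-index model

$$Y(t)=\mu(t,\beta_0^TZ(t))+\epsilon(t),\qquad t\in[0,1],\tag{1.1}$$

with an unknown bivariate link $\mu$ and a unit vector $\beta_0$. They estimate $\beta_0$ by extending the refined minimum average variance estimation (rMAVE) of Xia et al. (2002), which alternates between a local linear fit of the link and a least-squares update of the index. Their limit theorem assumes that the initial value is already $\sqrt n$-consistent. They regard this as a technical convenience, since an arbitrary start worked in their simulations and ten starts gave the same estimate in each data analysis.

Our goal is to find out how good the start has to be. For Gaussian covariates, the answer depends on a bound $\kappa\ge1$ on the time variation of $\Sigma_t=\operatorname{cov}\{Z(t)\}$:

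$$v^T\Sigma_tv\le\kappa\,v^T\Sigma_{t'}v\qquad\text{for all }v,\ t,\ t'.\tag{1.2}$$

Time-invariant covariates have $\kappa=1$. Two covariates with unit variances and a correlation moving within $[-r,r]$ have $\kappa=(1+r)/(1-r)$.

Let $T$ be a visit time, $Z=Z(T)$ and $Y=Y(T)$. We measure the quality of a direction by

$$R^2(\beta)=\frac{V(\beta)}{V(\beta_0)},\qquad V(\beta)=\mathbb E\operatorname{var}\{\mathbb E(Y\mid T,\beta^TZ)\mid T\}.$$

For $3<\kappa<7+4\sqrt3\approx13.9$, we show that

$$R^2(\beta_{(0)})>\frac{\kappa^2}{\kappa^2+27}\tag{1.3}$$

guarantees convergence of the limiting iteration from $\beta_{(0)}$ to $\beta_0$, for every smooth link and in every dimension, and that no smaller constant does. The constant rises from $1/4$ near $\kappa=3$ to $3/4$ at $\kappa=9$. For larger $\kappa$ it is exact for a damped iteration. For every $\kappa>3$, all but an arbitrarily small proportion of starts may lead to the same wrong direction. For $\kappa<3$, almost every start leads to $\beta_0$. We transfer these results to the trimmed sample iteration under the sampling assumptions of Appendix A.

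Earlier theory for iterations of this kind requires a good initial estimate [Xia (2006), Andresen (2014)]. For a single Gaussian design, Bietti, Bruna and Pillaud-Vivien (2023) proved that the population profile criterion has no spurious local minimum, even with several indices, and studied its gradient flow. We use the same Hermite representation.

Our results also have a counterpart in rank-one matrix recovery. There, spurious minima first appear at restricted isometry constant $1/2$, that is, at condition number $3$ [Zhang et al. (2018), Zhang, Sojoudi and Lavaei (2019)]. The latter paper also gives a sufficient condition on the initial loss. The value $3$ therefore has a precedent. What is new here, to our knowledge, is the exact level (1.3), its validity for unknown nonlinear links, and the global analysis of the rMAVE step itself.

Section 2 describes the iteration and its limit, and Section 3 states the results. Section 4 constructs the examples, and Section 5 discusses what remains open. The assumptions and the remaining proofs are in the Appendix.

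## 2. Methodology

### 2.1. Algorithm

We observe $n$ independent subjects at $N$ visits each, and list the observations as $(T_i,Z_i,Y_i)$, $1\le i\le nN$. For a current unit vector $\beta$, put

$$U_i=\beta^TZ_i,\qquad \xi_{ij}=\Big(\frac{T_i-T_j}h,\frac{U_i-U_j}h\Big),\qquad w_{ij}=\frac{K(\xi_{ij})}{\sum_{i'}K(\xi_{i'j})},$$

and consider

$$\sum_j\omega_j\sum_i\{Y_i-a_j-b_j(T_i-T_j)-d_j(\beta+\delta)^T(Z_i-Z_j)\}^2w_{ij}.\tag{2.1}$$

The weights $\omega_j$, specified in A.5, trim a vanishing fraction of the centers. One iteration has three steps.

1. Minimize (2.1) over $(a_j,b_j,d_j)$ with $\delta=0$.
2. Hold these coefficients and the $w_{ij}$ fixed, and minimize over $\delta\in\mathbb R^p$ to obtain $\hat\delta(\beta)$.
3. Replace $\beta$ by $\hat\Phi(\beta)=(\beta+\eta\hat\delta)/|\beta+\eta\hat\delta|$.

The step length $\eta\in(0,1]$ is fixed. Apart from trimming, $\eta=1$ is the algorithm of Jiang and Wang (2011). We identify $\beta$ with $-\beta$ in statements about convergence.

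### 2.2. The limiting iteration

Write $\langle u,v\rangle_t=u^T\Sigma_tv$ and $|v|_t^2=\langle v,v\rangle_t$. For $\beta\ne0$, let

$$\rho_t=\frac{\langle\beta,\beta_0\rangle_t}{|\beta|_t|\beta_0|_t},\quad c_t=\frac{\langle\beta,\beta_0\rangle_t}{|\beta|_t^2},\quad r_t=\beta_0-c_t\beta,\quad C_t=\Sigma_t-\frac{\Sigma_t\beta\beta^T\Sigma_t}{|\beta|_t^2}.$$

Let $U=\beta^TZ$ and $\bar z_t=\mathbb EZ(t)$. Given $(T,U)=(t,u)$, the vector $Z$ is normal with covariance $C_t$ and mean

$$\nu_\beta(t,u)=\bar z_t+(u-\beta^T\bar z_t)\Sigma_t\beta/|\beta|_t^2.$$

Put $W=Z-\nu_\beta(T,U)$. With $X_0\sim N_p(0,I)$,

$$\mu_\beta(t,u):=\mathbb E(Y\mid T=t,U=u)=\mathbb E\mu\big(t,\beta_0^T\nu_\beta(t,u)+r_t^T\Sigma_t^{1/2}X_0\big).\tag{2.2}$$

Hence $d:=\partial_u\mu_\beta=c_t\dot\mu_\beta$, where $\dot\mu_\beta(t,u)=\mathbb E\{\partial_u\mu(T,\beta_0^TZ)\mid T=t,U=u\}$. Gaussian integration by parts gives

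$$\mathbb E(WY\mid T,U)=\dot\mu_\beta\,C_T(\beta_0-\beta)=\dot\mu_\beta\,\Sigma_Tr_T.\tag{2.3}$$

Let $\alpha_k(t)$ be the coefficients of $x\mapsto\mu(t,\beta_0^T\bar z_t+|\beta_0|_tx)$ in the orthonormal Hermite basis, and set $F_t(x)=\sum_{k\ge1}\alpha_k(t)^2x^k$. Conditioning on $U$ multiplies the $k$th coefficient by $\rho_t^k$ (Mehler's formula). Therefore

$$V(\beta)=\mathbb EF_T(\rho_T^2),\qquad A_t:=\mathbb E(\dot\mu_\beta^2\mid T=t)=F_t'(\rho_t^2)/|\beta_0|_t^2.$$

Each $F_t$ is convex and nondecreasing on $[0,1]$, with $F_t(0)=0$. By A.3, $F_t$ and its first two derivatives are bounded uniformly in $t$. Define

$$\begin{aligned}
S(\beta)&=\mathbb E(dWY)=\mathbb E(A_Tc_T\Sigma_Tr_T)=\tfrac12\nabla V(\beta),\\
M(\beta)&=\mathbb E(d^2WW^T)=\mathbb E(A_Tc_T^2C_T),\\
\gamma(\beta)&=\mathbb E(d^2\partial_u\nu_\beta)=\mathbb E(A_Tc_T^2\Sigma_T\beta/|\beta|_T^2).
\end{aligned}$$

On $\Omega=\{|\beta|=1:V(\beta)>0\}$, the kernel of $M$ is spanned by $\beta$, while $\beta^TS=0$ and $\beta^T\gamma>0$. The equations

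$$2M\delta=S,\qquad\gamma^T\delta=0\tag{2.4}$$

thus have the unique solution $\delta=J^{-1}S$, where $J=2M+\beta\gamma^T$. Put

$$\Phi(\beta)=(\beta+\eta\delta)/|\beta+\eta\delta|.$$

Lemma C.1 shows that $\hat\Phi\to\Phi$ in probability, uniformly on compact subsets of $\Omega$.

The map $\Phi$ is continuously differentiable. A point of $\Omega$ with $S=0$ is a fixed point, and the derivative there, acting on $\beta^\perp$, is

$$D\Phi=I+\frac\eta4M^+\nabla^2V,\tag{2.5}$$

where $M^+$ is the Moore–Penrose inverse. We call the point *attracting* if this derivative has spectral radius below one. Its *basin* is the open set of starts whose orbits stay in $\Omega$ and converge to it.

At $\beta_0$ we have $r_t=0$ and $DS=-M$, so $D\Phi=(1-\eta/2)I$. Thus $\beta_0$ is attracting. For $\eta=1$ this recovers the factor $1/2$ of Xia (2006) and Jiang and Wang (2011).

## 3. Asymptotic results

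The first theorem concerns step lengths with

$$\eta<\frac{16\kappa}{(\kappa+1)^2}.\tag{3.1}$$

The original choice $\eta=1$ satisfies (3.1) exactly when $\kappa<7+4\sqrt3$.

**Theorem 3.1.** *Assume A.1–A.3.*

*(a) Under (3.1), the basin of $\beta_0$ contains every $\beta$ with $R^2(\beta)>\kappa^2/(\kappa^2+27)$.*

*(b) For $\eta=1$ and any $\kappa$, it contains every $\beta$ with $R^2(\beta)>\kappa^2/(\kappa^2+1)$.*

The constant in (a) cannot be improved, whatever the step length.

**Theorem 3.2.** *Let $p\ge2$, $\kappa>3$, $\eta\in(0,1]$ and $\varepsilon\in(0,1)$, and let $\beta_0,\beta_*$ be orthonormal. There is a model satisfying A.1–A.4, with $\mu(t,u)=u$, in which $\beta_*$ is an attracting fixed point,*

$$R^2(\beta_*)>\frac{\kappa^2}{\kappa^2+27}-\varepsilon,$$

*and the basin of $\beta_*$ contains every unit vector $\beta$ with $|\beta^T\beta_*|\ge\varepsilon$.*

In particular, for $\kappa>3$ no fixed Euclidean neighborhood of $\beta_0$ is safe in all models. Below $3$, the quality of the start does not matter.

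**Theorem 3.3.** *Under A.1–A.3 with $\kappa<3$, the basin of $\beta_0$ has full surface measure on the unit sphere, for each $\eta\in(0,1]$.*

We now return to the data. Let $M_0=M(\beta_0)$, let $W_i^0=Z_i-\nu_{\beta_0}(T_i,\beta_0^TZ_i)$, and put

$$\zeta_n=\frac1{nN}\sum_i\partial_u\mu(T_i,\beta_0^TZ_i)\,W_i^0\epsilon_i,\qquad\Gamma=n\operatorname{cov}(\zeta_n).$$

The matrix $\Gamma$ does not depend on $n$.

**Theorem 3.4.** *Assume A.1–A.5. Let $\beta_\infty$ be an attracting fixed point. Suppose that the start $\hat\beta_{(0)}$, which may depend on the data, lies in a fixed compact subset of its basin with probability tending to one. Let $\hat\beta$ be the result of $m_n$ iterations, where $m_n/\log n\to\infty$. Then $\hat\beta\to\beta_\infty$ in probability. If $\beta_\infty=\beta_0$, then*

$$\hat\beta-\beta_0=M_0^+\zeta_n+o_p(n^{-1/2}),\qquad\sqrt n(\hat\beta-\beta_0)\xrightarrow{\mathcal D}N_p(0,M_0^+\Gamma M_0^+).$$

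For $\kappa<3$, it follows by conditioning that a single start, drawn independently of the data from any density on the sphere, gives this normal limit. In the models of Theorem 3.2, a uniformly drawn start gives an inconsistent estimator with probability arbitrarily close to one.

The covariance above agrees with Theorem 3.1 of Jiang and Wang (2011), provided that the expectation defining their $G(z)$ is taken conditionally on time and index.

## 4. Examples

This section proves Theorem 3.2. For $v$ not parallel to $\beta$, define $s_t$ and $y_t>0$ by writing the Gram matrix of $(\beta,v)$ under $\langle\cdot,\cdot\rangle_t$ as

$$|\beta|_t^2\begin{pmatrix}1&s_t\\s_t&s_t^2+y_t^2\end{pmatrix}.\tag{4.1}$$

For $v=\beta_0$ we have $s_t=c_t$ and $y_t=|r_t|_t/|\beta|_t$. Adding a multiple of $\beta_0$ to $\beta$ preserves the Gram determinant, so in this case

$$|r_t(\beta+x\beta_0)|_t^2=\frac{|r_t(\beta)|_t^2}{(1+xs_t)^2+x^2y_t^2}=|r_t(\beta)|_t^2\{1-2xs_t+x^2(3s_t^2-y_t^2)+O(x^3)\}.\tag{4.2}$$

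### 4.1. A criterion for attraction

Take $\mu(t,u)=u$, uniform visit times and independent standard normal errors. Let $Z(t)=\Sigma_t^{1/2}X_0$, where $\Sigma_t$ is block diagonal and equals the identity on the orthogonal complement of $\beta_*$ and $\beta_0$. Then $A_t=1$. Use (4.1) with $(\beta,v)=(\beta_*,\beta_0)$, and let $Q(dt)=|r_t|_t^2\,dt$.

The only component of $S(\beta_*)$ that can be nonzero is $\beta_0^TS=\int s\,dQ$. Suppose that it vanishes. For $w$ orthogonal to $\beta_*$ and $\beta_0$, (4.2) gives

$$V(\beta_*+x\beta_0+w)=V(\beta_*)-x^2\!\int(3s^2-y^2)\,dQ-\mathbb E(c_T^2)|w|^2+O(|x|^3+|w|^3).$$

In these coordinates $M$ is diagonal, with entry $\int s^2dQ$ for $x$ and entries $\mathbb E(c_T^2)$ for $w$. By (2.5), $D\Phi$ has the eigenvalue $1-\eta/2$ in the $w$ directions, and its remaining eigenvalue is

$$1-\frac\eta2\Big(3-\frac{\int y^2dQ}{\int s^2dQ}\Big).$$

Thus $\beta_*$ is attracting if

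$$\int s\,dQ=0\qquad\text{and}\qquad3\int s^2dQ>\int y^2dQ.\tag{4.3}$$

Moreover,

$$\frac{R^2(\beta_*)}{1-R^2(\beta_*)}=\frac{\int(s^2/y^2)\,dQ}{\int dQ}.\tag{4.4}$$

For instance, if two covariates with unit variances have correlation $r$ for half of the time and $-r$ for the other half, then (4.3) holds as soon as $r>1/2$. An asymmetric choice is needed to reach (1.3).

### 4.2. The extremal example

Fix $k\in(3,\kappa)$. Choose $z\in(1,k)$ so that

$$q=\frac k{3(k-z)},\qquad q'=\frac k{3(k-1/z)}$$

have sum one. This is possible because their sum is below one at $z=1$ and tends to infinity as $z\uparrow k$. It follows that $qz+q'/z=k/3$. Define $D>0$ by $D^2=\kappa+1/\kappa-z-1/z$. Then

$$D^2>\frac{(k-z)(k-1/z)}k=\frac k{9qq'}.$$

Consider the two matrices (4.1) with $|\beta|_t^2=1/y$ and

$$(s,y)=(qD,z^{-1/2}),\qquad(s,y)=(-q'D,z^{1/2}).$$

Both have determinant one, and the trace of one times the inverse of the other is $D^2+z+1/z=\kappa+1/\kappa$. Their relative eigenvalues are therefore $\kappa$ and $1/\kappa$, and (1.2) holds for all their convex combinations.

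Use the first matrix on $[0,t_0]$ and the second on $(t_0,1]$. Choose $t_0$ so that the $Q$-masses of these intervals are in the ratio $q':q$. After normalizing $Q$,

$$\int s\,dQ=0,\qquad3\int s^2dQ=3qq'D^2>\frac k3=\int y^2dQ,$$

$$\int\frac{s^2}{y^2}\,dQ=qq'D^2\Big(qz+\frac{q'}z\Big)>\frac{k^2}{27}.$$

Now replace the jump by a smooth convex interpolation on a short interval. Before smoothing, $\int s\,dQ$ changes sign strictly as the switching time passes $t_0$. A small shift of the switching time therefore restores $\int s\,dQ=0$, and the strict inequalities persist. By (4.3) and (4.4), taking $k$ close to $\kappa$ gives the first two claims of Theorem 3.2.

Finally, replace $Z$ by $HZ$, where $H=I+(b-1)\beta_*\beta_*^T$ and $b$ is large. This preserves $\beta_0$, the link, (1.2) and $R^2(\beta_*)$. Equations (2.4) can be written in terms of the inner products $\langle\cdot,\cdot\rangle_t$ alone, and $\delta$ is homogeneous of degree one in $\beta$. Hence the new iteration is conjugate to the old one through $\beta\mapsto H\beta/|H\beta|$. As $b\to\infty$, this map sends $\{|\beta^T\beta_*|\ge\varepsilon\}$ into any given neighborhood of $\pm\beta_*$. This proves Theorem 3.2. $\square$

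## 5. Discussion and conclusions

Within the Gaussian class, rMAVE can be trapped only if the covariance of the covariates changes over time. In that case, agreement among several random starts need not indicate success: in Theorem 3.2, any fixed number of uniform starts can all reach $\beta_*$ with probability close to one. The quantity $\kappa$ that governs this risk depends on the covariates alone.

Theorem 3.2 is a lower bound for the algorithm and not for the statistical problem, since ordinary least squares is consistent in its examples.

Several cases are left open.

- We do not decide whether almost every start works at $\kappa=3$.
- For $\eta=1$ and $\kappa\ge7+4\sqrt3$, we only show that the critical value of $R^2/(1-R^2)$ lies between $\kappa^2/27$ and $\kappa^2$.
- The positive results need Gaussian marginals, so they do not cover the bounded or binary covariates of Jiang and Wang (2011).
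- Theorem 3.4 does not let the number of visits grow with $n$.

## Appendix A: Assumptions

**A.1** The visit times are i.i.d. and independent of the covariate process. Their density on $[0,1]$ is Lipschitz and bounded away from zero.

**A.2** For each $t$, $Z(t)\sim N_p(\bar z_t,\Sigma_t)$. The functions $\bar z_t$ and $\Sigma_t$ are twice continuously differentiable, $\Sigma_t$ is positive definite, and (1.2) holds. Dependence across time is unrestricted.

**A.3** The link is twice continuously differentiable. It and its derivatives up to order two grow at most polynomially in $u$, uniformly in $t$. Also, $V(\beta_0)>0$.

**A.4** The subjects are i.i.d. and $N$ is fixed. Given a subject's visit times and covariate values, its error vector is centered normal. The covariance matrix may depend on these quantities and has norm bounded by a constant.

**A.5** The kernel is $K(\xi)=K_0(\xi_1)K_0(\xi_2)$, where $K_0$ is a symmetric, Lipschitz, compactly supported density with variance one. The bandwidth satisfies $h\asymp n^{-1/6}$. With $\ell_n=(\log n)^{1/4}$,

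$$\omega_j=\min\{1,(\ell_n-|Z_j|)_+\}\,\mathbf 1\{\sqrt h\le T_j\le1-\sqrt h\}.$$

## Appendix B: Proofs of Theorems 3.1 and 3.3

Put $\lambda(x)=(x-1)^2/(4x)$ and $\lambda=\lambda(\kappa)$.

**Lemma B.1.** *Let $s,y$ be defined by (4.1), and let $Q$ be a finite measure on $[0,1]$.*

*(i) If $\int s\,dQ=0$, then $\int s^2dQ\le\lambda\int y^2dQ$.*

*(ii) The same inequality holds if $\int s_t|\beta|_t^{-2}Q(dt)=0$.*

*(iii) If $\int s\,dQ=0$, then $\int(s^2/y^2)\,dQ\le(\kappa^2/27)\int dQ$.*

*Proof.* We first reduce to two times. Suppose that $\int\chi\,dQ=0$, that $f\le0$ wherever $\chi=0$, and that

$$f_t/|\chi_t|+f_{t'}/|\chi_{t'}|\le0\qquad\text{whenever }\chi_t\chi_{t'}<0.\tag{B.1}$$

Then $\int f\,dQ\le0$. This is clear if $\chi=0$ almost everywhere. Otherwise $\chi$ takes both signs, and $f\le c\chi$ everywhere for the finite constant $c=\sup_{\chi>0}f/\chi$.

Fix two times and mark quantities at the second by primes. The relative eigenvalues $l_1\ge l_2$ of the two Gram matrices lie in $[1/\kappa,\kappa]$. Put $k=(l_1/l_2)^{1/2}\le\kappa$. Dividing $l_1+l_2$ by $(l_1l_2)^{1/2}$ gives

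$$(s-s')^2+y^2+y'^2=(k+1/k)\,yy'.\tag{B.2}$$

Suppose that $ss'<0$ and let $D=|s|+|s'|$. Then $D^2\le4\lambda(k)yy'$.

For (i), take $\chi=s$ and $f=s^2-\lambda y^2$. Condition (B.1) follows from

$$\lambda\Big(\frac{y^2}{|s|}+\frac{y'^2}{|s'|}\Big)\ge\frac{\lambda(y+y')^2}D\ge D.$$

For (ii), take the same $f$ and $\chi=s/|\beta|_t^2$. Let $a=|\beta|_t^2y$ be the square root of the Gram determinant, and put $x=|s|/y$ and $b=\max(a/a',a'/a)$. Then $xx'\le\lambda(k)$ and $bk=\max(l_1,1/l_2)\le\kappa$. Since $\lambda(k)/k$ is increasing for $k\ge1$, we obtain $bxx'\le\lambda$. Hence

$$ax+a'x'\le b(a'x+ax')=bxx'\Big(\frac ax+\frac{a'}{x'}\Big)\le\lambda\Big(\frac ax+\frac{a'}{x'}\Big),$$

which is (B.1).

For (iii), take $\chi=s$ and $f=s^2/y^2-\kappa^2/27$. With $q=|s|/D$, $q'=1-q$ and $z=y'/y$, condition (B.1) reads

$$qq'D^2(q/y^2+q'/y'^2)\le\kappa^2/27.$$

By (B.2), $z\in[1/\kappa,\kappa]$ and $D^2\le yy'(\kappa-z)(\kappa-1/z)/\kappa$. The left side is therefore at most

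$$\frac1\kappa\,\{q(\kappa-z)\}\,\{q'(\kappa-1/z)\}\,\{qz+q'/z\}.$$

The three factors in braces are nonnegative and sum to $\kappa$, so their product is at most $\kappa^3/27$. $\square$

Let $L(\beta)=V(\beta_0)-V(\beta)$ and $B_t=A_tc_t^2|\beta|_t^2=F_t'(\rho_t^2)\rho_t^2$. Since $|r_t|_t^2=|\beta_0|_t^2(1-\rho_t^2)$, convexity of $F_t$ gives

$$V\le\mathbb EB_T,\qquad L\ge\mathbb E(A_T|r_T|_T^2),\tag{B.3}$$

and, for any $\beta'\ne0$,

$$V(\beta')-V(\beta)\ge\mathbb E\big[A_T\{|r_T(\beta)|_T^2-|r_T(\beta')|_T^2\}\big],\tag{B.4}$$

with $A_T$ evaluated at $\beta$. These inequalities reduce a general link to a linear one.

**Lemma B.2.** *Suppose that $\beta\in\Omega\setminus\{\pm\beta_0\}$ and $S(\beta)=0$. Then $R^2(\beta)\le\kappa^2/(\kappa^2+27)$. If $\kappa<3$, then $\nabla^2V(\beta)$ has a positive eigenvalue on $\beta^\perp$.*

*Proof.* Use (4.1) with $v=\beta_0$, and let $Q(dt)=A_t|r_t|_t^2\,\mathbb P(T\in dt)$. This measure is nonzero, and $\int s\,dQ=\beta_0^TS=0$. By (B.3) and Lemma B.1(iii),

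$$V\le\mathbb EB_T=\int\frac{s^2}{y^2}\,dQ\le\frac{\kappa^2}{27}L,$$

which is the first claim. By (B.4), (4.2) and Lemma B.1(i),

$$V(\beta+x\beta_0)-V(\beta)\ge(1-3\lambda)x^2\int y^2dQ+O(x^3).$$

For $\kappa<3$ we have $\lambda<1/3$. The second claim follows because $V$ is invariant under scaling. $\square$

**Lemma B.3.** *For $\beta\in\Omega$,*

$$V(\Phi(\beta))-V(\beta)\ge\eta\Big\{4-\eta\frac{(\kappa+1)^2}{4\kappa}\Big\}\delta^TM\delta.$$

*If $\eta=1$ and $V(\beta)>\kappa^2L(\beta)$, then the left side is also at least $\frac29\delta^TM\delta$.*

*Proof.* We may assume $S\ne0$, so that $\delta$ is not parallel to $\beta$. Use (4.1) with $v=\delta$, and put

$$G_t=A_tc_t\langle\delta,r_t\rangle_t,\qquad H_t=B_ty_t^2.$$

We drop the subscript $T$ inside expectations. By (2.4),

$$\mathbb EH=\delta^TM\delta,\qquad\mathbb EG=2\mathbb EH,\qquad\mathbb E(Bs/|\beta|_T^2)=0.$$

Let $\beta'=\beta+\eta\delta$. The residual $r_t(\beta')$ is no longer, in the norm $|\cdot|_t$, than $\beta_0-c_t\beta'=r_t-\eta c_t\delta$. Thus (B.4) gives

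$$V(\beta')-V(\beta)\ge2\eta\,\mathbb EG-\eta^2\,\mathbb E\{B(s^2+y^2)\}.$$

Lemma B.1(ii) gives $\mathbb E(Bs^2)\le\lambda\mathbb EH$. Since $1+\lambda=(\kappa+1)^2/(4\kappa)$, the first claim follows.

For the second claim, the Cauchy–Schwarz inequality gives $G_t^2\le H_tA_t|r_t|_t^2$. With the convention $0/0=0$, (B.3) then yields

$$0\le\mathbb E\{(G-2H)^2/H\}\le L-4\mathbb EH.$$

Put $u=\kappa(\mathbb EH/\mathbb EB)^{1/2}$. As $\mathbb EB>\kappa^2L$, we have $u<1/2$ and $u^2L<\mathbb EH$.

There is a time $t'$ with $y_{t'}\le u/\kappa$. Maximizing over $y$ in (B.2) shows that $|s_t-s_{t'}|\le\kappa y_{t'}/2$ for all $t$. So all $s_t$ lie in an interval of length $u$, and this interval contains zero because $\mathbb E(Bs/|\beta|_T^2)=0$. Consequently $\theta_t=1/(1+s_t)$ lies in $(2/3,2)$ and within $u$ of a constant $\bar\theta$.

Now compare $r_t(\beta')$ with $\beta_0-c_t\theta_t\beta'=r_t-c_t\theta_t(\delta-s_t\beta)$. By (B.4),

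$$\begin{aligned}
V(\beta')-V(\beta)&\ge\mathbb E(2\theta G-\theta^2H)\\
&=\mathbb E\{(4\theta-\theta^2)H\}+2\mathbb E\{(\theta-\bar\theta)(G-2H)\}\\
&\ge\tfrac{20}9\mathbb EH-2u(L\,\mathbb EH)^{1/2}\ge\tfrac29\mathbb EH.\qquad\square
\end{aligned}$$

*Proof of Theorem 3.1.* In both cases, Lemma B.3 shows that the compact set $\{V\ge V(\beta_{(0)})\}\subset\Omega$ is invariant, and that a step from it strictly increases $V$ unless $S=0$. The values of $V$ along the orbit converge. By continuity, every cluster point satisfies $V\circ\Phi=V$, and hence $S=0$. By Lemma B.2 it equals $\pm\beta_0$. Since $\beta_0$ is attracting, the orbit converges. $\square$

*Proof of Theorem 3.3.* We adapt the convergence argument of Absil, Mahony and Andrews (2005) and the saddle-avoidance argument of Lee et al. (2019).

*Step 1: preimages of null sets are null.* We have $V(\beta)=0$ exactly when $\langle\beta,\beta_0\rangle_t=0$ for almost every $t$ with $F_t\not\equiv0$. So $\Omega$ is the sphere minus a linear subspace that does not contain $\beta_0$. It has full measure, and each of its components contains $\beta_0$ or $-\beta_0$.

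On $\Omega'=\Omega\setminus\{\pm\beta_0\}$ we have $\sup_t\rho_t^2<1$. The $F_t$ are holomorphic and uniformly bounded on the unit disc, so $V$ and $\Phi$ are real analytic on $\Omega'$.

Every component of $\Omega'$ has $\beta_0$ or $-\beta_0$ in its closure, and $D\Phi$ is invertible there. By analyticity, $D\Phi$ is singular only on a null set. Elsewhere $\Phi$ is a local diffeomorphism, which proves the assertion.

*Step 2: every orbit converges.* Along an orbit in $\Omega$, Lemma B.3 and compactness give

$$V(\beta_{(m+1)})-V(\beta_{(m)})\ge c|\nabla V(\beta_{(m)})|^2,\qquad|\beta_{(m+1)}-\beta_{(m)}|\le C|\nabla V(\beta_{(m)})|.$$

If the orbit does not converge to $\pm\beta_0$, it has a stationary cluster point $\beta_*\in\Omega'$. Łojasiewicz's inequality for real analytic functions states that $|V-V(\beta_*)|^\tau\le C|\nabla V|$ near $\beta_*$, for some $\tau\in(0,1)$. Put $e_m=V(\beta_*)-V(\beta_{(m)})\ge0$. While the orbit is near $\beta_*$, concavity gives

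$$e_m^{1-\tau}-e_{m+1}^{1-\tau}\ge c\,|\beta_{(m+1)}-\beta_{(m)}|.$$

Summing shows that the orbit cannot leave this neighborhood once it comes close enough to $\beta_*$, and that it has finite length. Thus it converges to $\beta_*$.

*Step 3: few orbits stay near $\beta_*$.* The derivative (2.5) at $\beta_*$ is self-adjoint for the inner product defined by $M$. By Lemma B.2 it has an eigenvalue larger than one. Split the tangent space as $E_1\oplus E_2$, where $E_1\ne\{0\}$ corresponds to the eigenvalues of modulus larger than one.

Work in a chart, on a closed ball around $\beta_*$ so small that $D\Phi$ is nearly constant. If the difference $v=v_1+v_2$ of two points of the ball satisfies $|v_2|\le|v_1|$ in the norm defined by $M$, then so does the difference of their images, and $|v_1|$ grows by a fixed factor larger than one. Hence the closed set of points whose orbits stay in the ball meets each translate of $E_1$ at most once. By Fubini's theorem it is null.

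The interiors of countably many such balls cover the stationary points in $\Omega'$. By Step 2, every orbit in $\Omega$ outside the basin of $\beta_0$ eventually enters one of the corresponding null sets. Step 1 completes the proof. $\square$

## Appendix C: Proof of Theorem 3.4

Let $E_j$ denote averaging over $i$ with weights $w_{ij}$. Let $x=(1,\xi_{ij})^T$, and let $\Pi_j$ take residuals from weighted regression on $x$. The fitted slope at center $j$ is

$$\hat d_j=\sum_il_{ij}Y_i,\qquad l_{ij}=h^{-1}w_{ij}\,(0,0,1)(E_jxx^T)^{-1}x.$$

Step 2 of the algorithm solves $\hat D\hat\delta=\hat S$, where

$$\hat D=\frac1{nN}\sum_j\omega_j\hat d_j^2E_j\{(Z-Z_j)(Z-Z_j)^T\},\qquad\hat S=\frac1{nN}\sum_j\omega_j\hat d_jE_j(\Pi_jZ\,\Pi_jY).$$

Since $U$ is a regressor, $\beta^T\hat S=0$. The equation is therefore equivalent to $\hat J\hat\delta=\hat S$, with

$$\hat J=(I-\beta\beta^T)\hat D+h^{-2}\beta\beta^T\hat D.$$

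Put $\Delta=|\beta-\beta_0|+n^{-1/2}$.

**Lemma C.1.** *Under A.1–A.5, uniformly over unit vectors $\beta$,*

$$\hat J=J+o_p(1),\qquad\hat S=S+\zeta_n+o_p(\Delta).$$

*Proof.* Write $\tilde O(a)$ for a quantity that, for each $\varepsilon>0$, is bounded by $n^\varepsilon a$ with probability tending to one. The bound is uniform in $\beta$ and in centers $(t,u)$ with

$$\sqrt h/2\le t\le1-\sqrt h/2,\qquad|u|\le\ell_n+1.\tag{C.1}$$

For large $n$, this range contains every observation within distance $O(h)$, in $(T,U)$, of a center with $\omega_j>0$. The density $f$ of $(T,U)$ is at least $n^{-o(1)}$ there. Note that $n^{-1/2}\asymp h^3$.

*Step 1: local averages.* By (2.2), $\nu_\beta$ and $\mu_\beta$ are twice continuously differentiable in $(t,u,\beta)$, with derivatives of polynomial growth. Let $R^Z$ and $R^Y$ be the remainders of their linear expansions in $(t,u)$ at $(T_j,U_j)$. Both are $\tilde O(h^2)$ on the kernel window.

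Put $e=\mu(T,\beta_0^TZ)-\mu_\beta(T,U)$, so that $|e|\le C\Delta(1+|Z|)^C$. Each of $W$, $e$ and $\epsilon$ has mean zero given $(T,U)$, and so does $W\epsilon$. Lemma D.1, Taylor expansion and (2.3) give

$$\begin{gathered}
E_jxx^T=I+\tilde O(h),\qquad E_j\xi_2=h\,\partial_u\log f(T_j,U_j)+\tilde O(h^2),\\
E_jWW^T=C_{T_j}+\tilde O(h),\qquad E_j(We)=\dot\mu_\beta(T_j,U_j)C_{T_j}(\beta_0-\beta)+\tilde O(h\Delta),\\
E_j(Wx^T),\ E_j(xe),\ E_j(x\epsilon),\ E_j(W\epsilon)=\tilde O(h^2),\\
E_j(WR^Y),\ E_j(R^Ze),\ E_j(R^Z\epsilon)=\tilde O(h^4).
\end{gathered}$$

Write $\hat d_j=\tilde d_j+\sum_il_{ij}\epsilon_i$, where $\tilde d_j$ depends only on the design. With $d_j=\partial_u\mu_\beta(T_j,U_j)$, these bounds show that both $\tilde d_j-d_j$ and $\hat d_j-d_j$ are $\tilde O(h)$.

*Step 2: the matrix.* On the kernel window,

$$Z_i-Z_j=W_i-W_j+h\nabla\nu_\beta(T_j,U_j)\xi_{ij}+\tilde O(h^2).$$

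Hence

$$E_j\{(Z-Z_j)(Z-Z_j)^T\}=C_{T_j}+W_jW_j^T+\tilde O(h),$$

$$h^{-2}E_j\{(Z-Z_j)(U-U_j)\}=\partial_u\nu_\beta(T_j,U_j)-W_j\,\partial_u\log f(T_j,U_j)+\tilde O(h).$$

Multiply by $\omega_j\hat d_j^2$ and average over $j$. The leading terms are continuous in $\beta$ and have polynomial envelopes, so the uniform law of large numbers applies and trimming contributes $o_p(1)$. We obtain $\hat D=2M+o_p(1)$ and $h^{-2}\hat D\beta=\gamma+o_p(1)$. This proves the first assertion.

*Step 3: decomposition of the score.* We have $\Pi_jZ=\Pi_j(W+R^Z)$ and $\Pi_jY=\Pi_j(e+\epsilon+R^Y)$. By Step 1,

$$E_j(\Pi_jZ\,\Pi_jY)=E_j(We)+E_j(W\epsilon)+\tilde O(h^4).$$

The last term contributes $o_p(n^{-1/2})$ to $\hat S$. By the same law of large numbers, the first contributes

$$\{\mathbb E(d\dot\mu_\beta C_T)+o_p(1)\}(\beta_0-\beta)+\tilde O(h\Delta)=S+o_p(\Delta).$$

The middle term contributes

$$\frac1{nN}\sum_iv_iW_i\epsilon_i+\sum_{i,i'}\Lambda_{ii'}\epsilon_i\epsilon_{i'},$$

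where

$$v_i=\sum_j\omega_j\tilde d_jw_{ij},\qquad\Lambda_{ii'}=\frac{W_{i'}}{nN}\sum_j\omega_jl_{ij}w_{i'j}.$$

We treat these two forms conditionally on the design. With probability tending to one, their coefficients are Lipschitz in $\beta$ with constant at most $n^C$. It therefore suffices to bound them on a net of polynomial size.

*Step 4: the linear form.* The denominators of the weights at neighboring centers have ratio $1+\tilde O(h)$, and $K$ is symmetric. Thus $v_i=d_iE_i(\omega)+\tilde O(h)$ for $i$ in the range (C.1), and $v_i=0$ otherwise.

Suppose that $|Z_i|\le c\ell_n$ for a small constant $c$, and that $2\sqrt h\le T_i\le1-2\sqrt h$. Lemma D.1 and the conditional normality of $Z$ then give $E_i(1-\omega)\le Ce^{-c'\ell_n^2}+\tilde O(h^2)$. The remaining observations form a set that does not depend on $\beta$, and they contribute $O_p(e^{-c'\ell_n^2})$ to the average of any fixed polynomial in $|Z_i|$.

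Also, $d_iW_i$ is Lipschitz in $\beta$ with a polynomial envelope. Therefore

$$\Big\{\frac1{nN}\sum_i\big|v_iW_i-\partial_u\mu(T_i,\beta_0^TZ_i)W_i^0\big|^2\Big\}^{1/2}=O_p\big(\Delta+e^{-c''\ell_n^2}\big),$$

uniformly in $\beta$. By the Gaussian tail bound on the net, the linear form differs from $\zeta_n$ by at most $C(\log n/n)^{1/2}$ times this quantity. The difference is $o_p(\Delta)$, since $\ell_n^2=(\log n)^{1/2}$.

*Step 5: the quadratic form.* We have $w_{ij}=\tilde O\{(nh^2)^{-1}\}$ and $l_{ij}=\tilde O\{(nh^3)^{-1}\}$. A window of radius $O(h)$ contains $\tilde O(nh^2)$ observations. So $\Lambda$ has $\tilde O(n^2h^2)$ nonzero entries, each of size $\tilde O(n^{-2}h^{-3})$, and its Frobenius norm is $\tilde O(h^4)$.

For a centered Gaussian vector with covariance of bounded norm, the Hanson–Wright inequality [Rudelson and Vershynin (2013)] gives

$$\mathbb P\{|\epsilon^T\Lambda\epsilon-\mathbb E\epsilon^T\Lambda\epsilon|>a\|\Lambda\|_F\}\le2e^{-ca},\qquad a\ge1.$$

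Apply it to each coordinate on the net. The centered quadratic form is then $\tilde O(h^4)$.

The conditional mean involves only pairs from the same subject. There are $O_p(nh)$ such pairs with $i\ne i'$ and $|T_i-T_{i'}|\le Ch$, and they contribute $\tilde O(h^4)$.

For $i=i'$, use $l_{ij}=h^{-1}w_{ij}\{\xi_{ij,2}+\tilde O(h)\}$ and $w_{ij}=K(\xi_{ij})\{1+\tilde O(h)\}/\{nNh^2f(T_i,U_i)\}$. The function $K(\xi)^2\xi_2$ is odd in $\xi_2$, and $f(t,u)\,\mathbb E(\omega\mid T=t,U=u)$ is Lipschitz in $u$, uniformly in $n$. By Lemma D.1,

$$\frac1{nNh^2}\sum_j\omega_jK(\xi_{ij})^2\xi_{ij,2}=\tilde O(h).$$

Hence $\Lambda_{ii}=\tilde O(n^{-2}h^{-2})$, and the diagonal also contributes $\tilde O(h^4)=o_p(n^{-1/2})$. $\square$

*Proof of Theorem 3.4.* By Lemma C.1, $\hat\Phi\to\Phi$ in probability, uniformly on compact subsets of $\Omega$. In a suitable norm in a chart, $\Phi$ contracts every sufficiently small ball around $\beta_\infty$. With probability tending to one, $\hat\Phi$ maps such a ball into itself.

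By compactness, a fixed number of applications of $\Phi$ takes all the permitted starts into the concentric ball of half the radius, along orbits that stay in a compact subset of $\Omega$. The sample iterates therefore enter the ball after the same number of steps and remain there, with probability tending to one. This proves the first assertion.

Now let $\beta_\infty=\beta_0$. Since $S=O(|\beta-\beta_0|)$, Lemma C.1 gives $\hat\delta=\delta+J^{-1}\zeta_n+o_p(\Delta)$ near $\beta_0$. The projection of $J(\beta_0)^{-1}\zeta_n$ on $\beta_0^\perp$ is $M_0^+\zeta_n/2$. Hence, for each $\varepsilon>0$, there is a neighborhood of $\beta_0$ on which, with probability tending to one,

$$\Big|\hat\Phi(\beta)-\beta_0-\Big(1-\frac\eta2\Big)(\beta-\beta_0)-\frac\eta2M_0^+\zeta_n\Big|\le\varepsilon\big(|\beta-\beta_0|+|\zeta_n|+n^{-1/2}\big).$$

Put $x_m=\hat\beta_{(m)}-\beta_0-M_0^+\zeta_n$. After a fixed number of steps,

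$$|x_{m+1}|\le(1-\eta/2+\varepsilon)|x_m|+C\varepsilon(|\zeta_n|+n^{-1/2}).$$

As $m_n/\log n\to\infty$ and $\varepsilon$ is arbitrary, $x_{m_n}=o_p(n^{-1/2})$. The central limit theorem, applied over subjects to $\zeta_n$, completes the proof. $\square$

## Appendix D: Auxiliary result

Let $\vartheta=(t,u,\beta)$ range over (C.1) and the unit sphere. Put $\xi=(T-t,\beta^TZ-u)/h$ and $X=1+|Z|+|\epsilon|$.

**Lemma D.1.** *Assume A.1–A.5, and let $a$ be one of $1$, $h^2$ and $\Delta$. Suppose that $\psi_\vartheta(T,Z,\epsilon)$ vanishes for $|\xi|>C$, satisfies $|\psi_\vartheta|\le CaX^C$, and is Lipschitz in $\vartheta$ with constant $n^CX^C$. Then*

$$\frac1{nNh^2}\sum_i\psi_\vartheta(T_i,Z_i,\epsilon_i)=h^{-2}\mathbb E\psi_\vartheta+\tilde O(ah^2).$$

*Proof.* Split the sum by visit number into $N$ sums of $n$ i.i.d. terms. Every conditional moment of $X$ given $(T,U)$, multiplied by the density of $(T,U)$, is bounded. So $\mathbb E|\psi_\vartheta|^q\le C_qa^qh^2$ for all $q\ge2$.

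Rosenthal's inequality states that centered i.i.d. variables satisfy

$$\mathbb E\Big|\sum_{i=1}^nX_i\Big|^q\le C_q\{(n\mathbb EX_1^2)^{q/2}+n\mathbb E|X_1|^q\}.$$

The centered local average thus has $L^q$ norm at most $C_qa(nh^2)^{-1/2}\le C_q'ah^2$.

Take a net of polynomial size, fine enough that the Lipschitz bound makes the discretization error $O_p(n^{-2})$. Markov's inequality with large $q$ and a union bound over the net give the claim. Because the bound is uniform in $\vartheta$, it also applies at observed centers. $\square$
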